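# IMPLICIT CONDITIONING AND EXACT MATCHING FOR INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A training-free posterior sampler must work with a denoiser that has never seen the observation. Posterior Transport Matching proposes to repair the resulting error through the input law, but approximates the matching potential that this requires. We determine the potential exactly for a sampler that solves the denoiser's conditioning equation instead of linearizing it. For every compactly supported prior, with or without Gaussian smoothing, and every smooth convex observation energy, the potential is a nonnegative trace integrated along the run. Rejection then returns exact posterior samples.

For smoothed priors with short-range dependence, which may be multimodal, we prove that little repair is needed. With $k$ incoherent linear measurements in dimension $n$, a single unweighted run has KL error $O(k^2/n)$. Adding a $k\times k$ volume correction reproduces the posterior density pointwise within a factor $e^{O(k^2/n)}$. Both bounds hold for every observation and every observation-noise level. Analytic examples show that the general KL bound has the right order and that linearized conditioning can miss almost the whole posterior.

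## 1 INTRODUCTION

Guidance turns a pretrained diffusion model into a solver for inverse problems by modifying its drift (Chung et al., 2023; Boys et al., 2024). Guidance by conditional moments is exact for Gaussian priors. For other priors it can be badly biased (Burns & Fridovich-Keil, 2026), and no efficient sampler works for all priors under standard cryptographic assumptions (Gupta et al., 2024).

Posterior Transport Matching (PTM; Anonymous, 2027) observes that an inexact map still produces the posterior if it receives a compatible input law. It identifies two obstacles: conditioning makes the denoising kernel anisotropic, and transport changes volume. Its matching potential accounts for both but is defined implicitly, so its error bound contains the unknown error of a surrogate. We ask whether some map built from the frozen denoiser has an explicit matching potential, and when that potential is nearly constant.

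Our starting point is that the local proposal of PTM linearizes a fixed-point equation. Solving that equation, which we call *implicit conditioning*, cancels every term of the guidance error except a volume term. This term has a definite sign and involves only a matrix of rank at most $k$. The results are as follows.

- **An explicit matching potential.** We compute a compatible input law for the guided sampler and for its deterministic counterpart (Theorem 1). The result for the stochastic sampler includes discrete and manifold-supported priors.
- **Coverage of the posterior.** The unweighted output law dominates an explicit multiple of the posterior. For smoothed priors, the mean logarithmic loss stays bounded as the observation noise vanishes (Theorem 2).
- **Accuracy of a single run.** For short-range priors, the error is controlled by the squared leverage scores of the observation operator (Theorem 3). With $k=o(\sqrt n)$ incoherent measurements, guidance is asymptotically exact, uniformly over observations and noise levels.

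We know of no earlier accuracy bound of this kind for a single guided run with a non-Gaussian prior. The argument uses the shift formula for linear tilts (Moitra et al., 2026), the subsolution principle of importance sampling (Dupuis & Wang, 2007), and the saddlepoint determinant (Daniels, 1954). Appendix F discusses these connections.

## 2 Background and Motivation: Guidance Error

Let $p_0=\nu*\mathcal N(0,\delta I)$, where $\nu$ is a compactly supported probability measure on $\mathbb R^n$ and $\delta\ge0$. For a convex energy $E\in C^2(\mathbb R^n)$, the posterior is

$$\pi^y=Z_y^{-1}e^{-E}p_0 .$$

We call the observation *Gaussian* when $E(z)=\frac12\|Az-y\|_{R^{-1}}^2$ with $A\in\mathbb R^{k\times n}$ and $R\succ0$. Its Hessian is then $K=A^\top R^{-1}A$.

We index noise by the precision $\beta=1/\tau$. Define

$$\Lambda_\beta(v)=\log\int e^{v\cdot z-\beta\|z\|^2/2}\,p_0(\mathrm dz), \tag{1}$$

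and define $\Lambda^y$ and $\Lambda^\nu$ in the same way from the measures $e^{-E}p_0$ and $\nu$. The exact prior denoiser $\mathsf D_\tau$ gives $\nabla\Lambda_\beta(v)=\mathsf D_{1/\beta}(v/\beta)$, with $\beta=0$ understood as a limit.

**Guidance error is a residual.** For $Z\sim\pi^y$ and an independent Brownian motion $W$, the process $V_\beta=\beta Z+W_\beta$ is a diffusion with drift $\nabla\Lambda^y_\beta$, and $V_\beta/\beta\to Z$. This is reverse diffusion in the coordinates of stochastic localization (Eldan, 2013). Both $\Lambda$ and $\Lambda^y$ solve $\mathcal Rf=0$, where

$$\mathcal Rf=\partial_\beta f+\tfrac12\|\nabla f\|^2+\tfrac12\Delta f. \tag{2}$$

A sampler with drift $\nabla f$ accumulates the log-weight $\int\mathcal Rf\,\mathrm d\beta$ (Appendix B). We therefore seek a computable $f$ whose residual can be controlled.

**Affine energies require no approximation.** If $E$ is affine, $\nabla\Lambda^y$ is the prior denoiser at a shifted input. A convex energy lies above each tangent $E_a(z)=E(a)+\nabla E(a)\cdot(z-a)$. Each tangent thus gives an upper bound

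$$\Lambda^y_\beta(v)\le\Lambda^a_\beta(v):=\Lambda_\beta\big(v-\nabla E(a)\big)+\nabla E(a)\cdot a-E(a). \tag{3}$$

**The best tangent changes along the run.** We guide by $\widehat\Lambda=\min_a\Lambda^a$. Its initial value is the Chernoff bound on the evidence:

$$\widehat Z_y:=e^{\widehat\Lambda_0(0)}=\min_a\int e^{-E_a}\,\mathrm dp_0\ \ge\ Z_y .$$

## 3 METHOD

At state $(\beta,v)$, implicit conditioning solves

$$\widehat m=\nabla\Lambda_\beta(\theta),\qquad \theta=v-\nabla E(\widehat m). \tag{4}$$

With $x=v/\beta$, this is the plug-and-play fixed point $\widehat m=\mathsf D_\tau(x-\tau\nabla E(\widehat m))$. At the solution, put

$$C=\nabla^2\Lambda_\beta(\theta),\qquad K=\nabla^2E(\widehat m),\qquad \widehat C=C(I+KC)^{-1},\qquad g=\tfrac12\operatorname{tr}(C-\widehat C). \tag{5}$$

> **Algorithm 1** Implicit conditioning: single-particle sampler
>
> 1. Start from $V_0=0$ and evolve $\mathrm dV_\beta=\widehat m_\beta(V_\beta)\,\mathrm d\beta+\mathrm dW_\beta$.
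> 2. Return $\widehat z=\lim_{\beta\to\infty}V_\beta/\beta$, reporting failure if the limit does not exist.
> 3. For exact matching, also record $\Gamma=\int_0^\infty g_\beta(V_\beta)\,\mathrm d\beta$.

Write $\widehat\pi^y$ for the law of $\widehat z$. Steps 1 and 2 use only denoiser values.

### 3.1 Conditioning with a Frozen Denoiser

**Lemma 1** (Implicit conditioning). *Equation (4) has a unique solution, which is $C^1$ in $(\beta,v)$. The minimum defining $\widehat\Lambda$ is attained at $a=\widehat m$, and*

$$\nabla\widehat\Lambda=\widehat m,\qquad 0\preceq\nabla^2\widehat\Lambda=\widehat C\preceq C,\qquad \mathcal R\widehat\Lambda=-g\le0. \tag{6}$$

The matrix $C$ is uniformly bounded, so Algorithm 1 has a unique strong solution. Appendix A gives the proof.

For a Gaussian observation, linearize the denoiser in (4) around $v$, with value $m_v$ and Jacobian $C_v$. The solution becomes

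$$m_v+C_vA^\top(R+AC_vA^\top)^{-1}(y-Am_v). \tag{7}$$

This is the conditional-moment rule of Boys et al.\ (2024) and the local proposal of PTM.

### 3.2 Posterior Preservation by an Explicit Potential

Algorithm 1 is a map from a Brownian input to an output. Reweighting that input by $e^{-\Gamma}$ makes it compatible with the posterior.

**Theorem 1** (Exact matching).

*(a) For every prior and energy of Section 2, the output exists almost surely on $\{\Gamma<\infty\}$, and every bounded measurable $f$ satisfies*

$$\mathbb E\big[e^{-\Gamma}f(\widehat z)\big]=\frac{Z_y}{\widehat Z_y}\int f\,\mathrm d\pi^y. \tag{8}$$

*(b) Let $\delta>0$ and let the observation be Gaussian. Solve $\dot u_s=\widehat m_{s^2}(su_s)$ from $u_0=\xi$, and set*

$$\Psi(\xi)=\lim_{s\to\infty}\frac{u_s}s,\qquad \Gamma(\xi)=\int_0^\infty2s\,g_{s^2}(su_s)\,\mathrm ds .$$

*Then $\Psi$ is well defined, and it sends the probability law $(\widehat Z_y/Z_y)e^{-\Gamma}\mathcal N(0,I)$ to $\pi^y$.*

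A lower bound on the potential turns this identity into a sampler. Set $\Gamma_0=\frac12\log\det(I+\delta K)$ for Gaussian observations and $\Gamma_0=0$ otherwise.

**Theorem 2** (Coverage and exact sampling). *Every run has $\Gamma\ge\Gamma_0$. A run accepted with probability $e^{-(\Gamma-\Gamma_0)}$ has output law $\pi^y$. The overall acceptance probability is $\alpha_y=e^{\Gamma_0}Z_y/\widehat Z_y$, and*

$$\widehat\pi^y\ge\alpha_y\,\pi^y\quad\text{as measures}. \tag{9}$$

*Suppose also that the observation is Gaussian, $\delta>0$, and $\operatorname{Cov}(p_0)\preceq\sigma^2I$. For $Y$ drawn from the observation model, and for every $A$ and $R$,*

$$\mathbb E\log(1/\alpha_Y)\le\tfrac k2\log(e\sigma^2/\delta). \tag{10}$$

For comparison, rejection from the best fixed exponential tilt succeeds with probability $Z_y/\widehat Z_y=e^{-\Gamma_0}\alpha_y$. Re-solving for the tilt gains the factor $\det(I+\delta K)^{1/2}$, which grows without bound as $R\to0$. The cost that remains in (10) is exponential in $k$, consistent with the worst-case hardness of Gupta et al.\ (2024). Both theorems are proved in Appendix B.

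### 3.3 Accuracy of a Single Run

We now take $\delta>0$ and a Gaussian observation, and fix any orthonormal basis. For $\chi\ge1$, call the prior *$\chi$-short-range* if

$$\max_{i_1}\sum_{i_2,\ldots,i_r}\big|\partial_{i_1}\cdots\partial_{i_r}\Lambda^\nu_b(h)\big|\le(\chi\delta)^{r/2}\qquad(r=2,3,4) \tag{11}$$

for all $h\in\mathbb R^n$ and $0\le b\le1/\delta$. Thus the cumulants of orders two to four are summable, uniformly over tilts.

For example, let $\nu$ consist of independent blocks of at most $s$ coordinates, with values in $[-1,1]$ and an arbitrary law on each block. Then $\chi=\max\{1,3s^{3/2}/\delta\}$ suffices (Appendix C). Such a prior can have exponentially many modes. Algorithm 1 is not told the blocks or the basis.

Define the leverage scores and the error parameter by

$$\ell_i=\big[\delta K(I+\delta K)^{-1}\big]_{ii},\qquad \mathcal L=\sum_i\ell_i^2,\qquad \varepsilon=\chi^4\mathcal L .$$

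The *volume correction* is

$$U_\beta(v)=\tfrac12\log\det\big(I_k+R^{-1}ACA^\top\big),\qquad \widetilde\Lambda=\widehat\Lambda-U, \tag{12}$$

with $C$ as in (5). Let $\widetilde\pi^y$ be the output law when the drift is $\nabla\widetilde\Lambda=\widehat m-\nabla U$.

**Theorem 3** (Uniform accuracy). *Let the prior be $\chi$-short-range. The following hold for every $A$, every $R\succ0$, and every $y\in\mathbb R^k$.*

*(a) The unweighted output of Algorithm 1 satisfies*

$$\mathrm{KL}(\pi^y\|\widehat\pi^y)\le7\varepsilon,\qquad \mathrm{KL}(\widehat\pi^y\|\pi^y)\le7\varepsilon .$$

*(b) The volume-corrected output satisfies*

$$e^{-3\varepsilon}\,\pi^y\le\widetilde\pi^y\le e^{3\varepsilon}\,\pi^y .$$

*The number $\exp\big(\int_0^\infty\mathcal R\widetilde\Lambda_\beta(V_\beta)\,\mathrm d\beta-\frac32\varepsilon\big)$ lies in $[e^{-3\varepsilon},1]$. Accepting the corrected run with this probability gives an exact posterior sample.*

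*(c) The evidence satisfies $\big|\log Z_y-\log\widehat Z_y+U_0(0)\big|\le\frac32\varepsilon$.*

If $\Pi$ is the orthogonal projection onto the row space of $A$, then $\ell_i\le\Pi_{ii}$ for every $R$. Subsampled Fourier or Hadamard transforms and equal block averages have $\Pi_{ii}\le k/n$ in the pixel basis. For these incoherent operators,

$$\varepsilon\le\chi^4k^2/n .$$

For fixed $\chi$, exact sampling therefore needs a bounded expected number of runs when $k=O(\sqrt n)$. The KL error per measurement vanishes whenever $k=o(n)$. The observation may be arbitrarily unlikely under the prior. Appendix C proves the theorem by showing that $\Gamma$ nearly equals the deterministic number $U_0(0)$.

**Accuracy of the finite update.** Choose $1+\delta\beta_j=(1+h)^j$ with $0<h\le1/(9\chi)$. Starting from $v_0=0$, set

$$v_{j+1}=v_j+(\beta_{j+1}-\beta_j)m_j(v_j)+\sqrt{\beta_{j+1}-\beta_j}\,\xi_j,$$

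where the $\xi_j$ are independent standard Gaussians.

**Corollary 1** (Finite computation). *In the setting of Theorem 3, suppose that $\|m_j-\widehat m_{\beta_j}\|^2\le\eta^2\delta/(1+\delta\beta_j)$ everywhere. After $J\ge1$ steps,*

$$\mathrm{TV}\Big(\operatorname{Law}(v_J/\beta_J),\ \pi^y*\mathcal N(0,I/\beta_J)\Big)\le3\sqrt\varepsilon+\sqrt{Jh\,(4\chi^2nh+\eta^2)} .$$

Here $Jh\le2\log(1+\delta\beta_J)$, so the required step size does not depend on $y$ or $R$. Appendix D proves the corollary. It also solves (4) by forward denoiser calls, at a linear rate depending only on $\chi$.

## 4 Controlled Problems

Two analytic examples test the method and its bound. Their proofs are in Appendix E.

**Solving the equation matters.** A rare mode has little effect on the denoiser's local response, even when the observation points directly to it.

**Proposition 1** (Failure of linearization). *Let $n=k=1$, $A=y=1$, and $R\le1/4$. Let $p_0$ be supported on $\{0,1\}$ with odds $R^3$ for the point $1$, so that $\pi^y(\{1\})\to1$ as $R\to0$.*

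*Algorithm 1 returns $1$ with probability at least $1-R-8R\log^2R$. With the drift (7), or with the likelihood-gradient drift $m_v+C_v(y-m_v)/R$, the sampler returns $0$ with probability at least $1-3R$.*

**The leverage bound has the right order.** Skewness in the prior produces a bias proportional to leverage.

**Proposition 2** (Sharpness). *Let $\delta=1$ and $\nu=\nu_1^{\otimes n}$, where $\nu_1$ is compactly supported and centered, with nonzero third moment. Take $A=I$, $y=0$, and $R=I/\gamma$. There are $c,\gamma_0>0$, depending only on $\nu_1$, such that*

$$\mathrm{KL}(\widehat\pi^y\|\pi^y)\ge c\,\mathcal L\qquad\text{for all }n\text{ and }0<\gamma\le\gamma_0 .$$

## 5 Conclusion

Implicit conditioning gives a training-free sampler whose compatible input law is explicit. For short-range priors and $o(\sqrt n)$ incoherent measurements, that law is asymptotically the original Gaussian input, for every observation and noise level.

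Several cases remain open. We do not prove small total variation when $k$ is proportional to $n$. Condition (11) excludes mixtures of globally different image classes at bounded $\chi$; for those priors only Theorems 1 and 2 are informative. The denoiser must be accurate at shifted inputs, which a small training loss does not guarantee. Finally, the exact statements concern continuous-time runs and do not cover PTM's few-level schedule with full renoising.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. It reports no numerical experiments.

## A Conditional Moments and Implicit Conditioning

### A.1 Proof of Lemma 1

Put $\omega=(1+\beta\delta)^{-1}$ and $d=\delta\omega$. Gaussian integration gives

$$\Lambda_\beta(\theta)=\tfrac n2\log\omega+\tfrac d2\|\theta\|^2+\Lambda^\nu_{\beta\omega}(\omega\theta). \tag{A.1}$$

Hence $\nabla\Lambda_\beta(\theta)=d\theta+\omega w_\beta(\theta)$, where $w_\beta(\theta)$ lies in the convex hull of $\operatorname{supp}\nu$. If that support lies in a ball of radius $\varrho$, then

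$$dI\preceq C\preceq(d+\omega^2\varrho^2)I. \tag{A.2}$$

Equation (4) is equivalent to

$$\widehat m=(I+d\nabla E)^{-1}\big(dv+\omega w_\beta(v-\nabla E(\widehat m))\big).$$

The right side is continuous in $\widehat m$ and has bounded range, so Brouwer's theorem gives a solution.

For two solutions, convexity of $E$ gives $(\widehat m-\widehat m')\cdot(\theta-\theta')\le0$. Since $\Lambda_\beta$ is convex with Lipschitz gradient, the same quantity is at least $c\|\widehat m-\widehat m'\|^2$ for some $c>0$. This proves uniqueness.

The matrix $I+CK$ is invertible because $C$ and $K$ are positive semidefinite. The implicit function theorem gives $C^1$ regularity and

$$\nabla_v\widehat m=(I+CK)^{-1}C=C^{1/2}(I+C^{1/2}KC^{1/2})^{-1}C^{1/2}=\widehat C .$$

In particular, $0\preceq\widehat C\preceq C$.

The tangent inequality for $\Lambda_\beta$ at $\theta$ gives

$$\Lambda^a_\beta(v)-\Lambda^{\widehat m}_\beta(v)\ge E(\widehat m)-E_a(\widehat m)\ge0 .$$

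Thus $\widehat\Lambda_\beta(v)=\Lambda_\beta(\theta)+\nabla E(\widehat m)\cdot\widehat m-E(\widehat m)$. When this expression is differentiated, all derivatives of $\widehat m$ cancel. We obtain

$$\nabla\widehat\Lambda=\widehat m,\qquad \partial_\beta\widehat\Lambda=(\partial_\beta\Lambda)(\theta)=-\tfrac12\big(\|\widehat m\|^2+\operatorname{tr}C\big).$$

Substitution in (2) proves (6). ∎

### A.2 Gaussian observations

Set $S=R+ACA^\top$, $M=A^\top S^{-1}A$, and $B=I-MC$. The identity $KCM=K-M$ gives

$$\nabla_v\theta=(I+KC)^{-1}=B,\qquad KB^\top=M,\qquad \widehat C=C-CMC,\qquad g=\tfrac12\operatorname{tr}(MC^2). \tag{A.3}$$

Since $S\succeq R$ and $S\succeq ACA^\top$, we also have $M\preceq K$ and $MCM\preceq M$.

Let $\mu$ be the normalized tilt of $p_0$ in (1) at $(\beta,\theta)$. It has mean $\widehat m$ and covariance $C$, and

$$e^{\Lambda^y-\widehat\Lambda}=\int e^{-(z-\widehat m)^\top K(z-\widehat m)/2}\,\mu(\mathrm dz).$$

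Jensen's inequality and $\log\det(I+KC)\le\operatorname{tr}(KC)$ yield

$$0\le\widehat\Lambda-\Lambda^y\le\tfrac12\operatorname{tr}(KC),\qquad 0\le U\le\tfrac12\operatorname{tr}(KC). \tag{A.4}$$

If $\delta>0$, these bounds tend to zero uniformly in $v$ as $\beta\to\infty$. In that case $\Gamma$ is also uniformly bounded, because $g\le\frac12\|C\|^2\operatorname{tr}K=O(\omega^2)$.

## B The Matching Potential

We work on continuous path space, with canonical process $V$, filtration $\mathcal F_\beta$, and Wiener measure $\mathbb W$.

Let $f\in C^{1,2}$ have a gradient of linear growth, uniformly on bounded time intervals. Girsanov's theorem applies to such drifts (Karatzas & Shreve, 1991, Corollary 3.5.16). Together with Itô's formula, it shows that the diffusion started at $0$ with drift $\nabla f$ has density

$$\exp\Big(f_\beta(V_\beta)-f_0(0)-\int_0^\beta\mathcal Rf_b(V_b)\,\mathrm db\Big) \tag{B.1}$$

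with respect to $\mathbb W$ on $\mathcal F_\beta$.

Let $\mathbb P^y$ and $\mathbb P^0$ be the laws of $(\beta Z+W_\beta)_{\beta\ge0}$ for $Z\sim\pi^y$ and $Z\sim p_0$. By the Cameron–Martin formula, their densities on $\mathcal F_\beta$ are $e^{\Lambda^y_\beta(V_\beta)}/Z_y$ and $e^{\Lambda_\beta(V_\beta)}$. Under both laws, $Z=\lim V_\beta/\beta$.

### B.1 Proof of Theorem 1

**Part (a).** Let $\widehat{\mathbb P}$ be the path law of Algorithm 1, and put $\Gamma^{(\beta)}=\int_0^\beta g_b(V_b)\,\mathrm db$. Equations (3), (6), and (B.1) give

$$L_\beta:=\frac{\mathrm d\mathbb P^y}{\mathrm d\widehat{\mathbb P}}\Big|_{\mathcal F_\beta}=\frac{\widehat Z_y}{Z_y}\exp\Big((\Lambda^y_\beta-\widehat\Lambda_\beta)(V_\beta)-\Gamma^{(\beta)}\Big)\le\frac{\widehat Z_y}{Z_y}e^{-\Gamma^{(\beta)}}.$$

This martingale is bounded. Its limit $L_\infty$ is therefore the density on $\mathcal F_\infty$, and

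$$L_\infty\le(\widehat Z_y/Z_y)e^{-\Gamma}. \tag{B.2}$$

To prove equality, fix a finite nonempty set $F\subset\mathbb R^n$. Then

$$\widehat Z_y\,\widehat{\mathbb E}e^{-\Gamma^{(\beta)}}=\mathbb E^0e^{(\widehat\Lambda_\beta-\Lambda_\beta)(V_\beta)}\le\mathbb E^0\min_{a\in F}\mathbb E^0\big[e^{-E_a(Z)}\,\big|\,\mathcal F_\beta\big].$$

Each conditional expectation converges in $L^1$ to $e^{-E_a(Z)}$. Consequently,

$$\widehat Z_y\,\widehat{\mathbb E}e^{-\Gamma}\le\int\min_{a\in F}e^{-E_a}\,\mathrm dp_0 .$$

As $F$ increases to a countable dense set, the right side decreases to $Z_y$. The right side of (B.2) thus has mean at most one, while its left side has mean one. It follows that

$$\mathrm d\mathbb P^y=(\widehat Z_y/Z_y)e^{-\Gamma}\,\mathrm d\widehat{\mathbb P}. \tag{B.3}$$

Under $\mathbb P^y$, the output exists and has law $\pi^y$. This proves (a).

**Part (b).** Let $\varphi$ be the standard Gaussian density, and put $q_s(u)=\varphi(u)e^{\widehat\Lambda_{s^2}(su)}$. The ODE generates a $C^1$ flow of diffeomorphisms. Liouville's formula gives

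$$\frac{\mathrm d}{\mathrm ds}\log\big(q_s(u_s)\det\nabla_\xi u_s\big)=2s\,\partial_\beta\widehat\Lambda+s\|\widehat m\|^2+s\operatorname{tr}\widehat C=-2sg .$$

The flow therefore sends the measure with density $\widehat Z_y\exp(-\int_0^s2rg\,\mathrm dr)\varphi$ to $q_s$.

For $Z\sim\pi^y$ and an independent standard Gaussian $\xi'$, the density of $sZ+\xi'$ is $\varphi(u)e^{\Lambda^y_{s^2}(su)}/Z_y$. By (A.4), its ratio to $q_s/Z_y$ tends uniformly to one.

It remains to show that $x_s=u_s/s$ converges. With $\beta=s^2$, Equations (4) and (A.1) give

$$\big((1+\beta\delta)I+\delta K\big)(\widehat m-x_s)=w_\beta(\theta)-x_s-\delta\nabla E(x_s).$$

Hence $\|\dot x_s\|=\|\widehat m-x_s\|/s\le c(1+\|x_s\|)/s^3$ for $s\ge1$. Grönwall's inequality proves convergence. Passing to the limit against bounded continuous test functions proves (b). ∎

### B.2 Proof of Theorem 2

Lemma 1 gives $\Gamma\ge0$. For a Gaussian observation, $C\succeq dI$ implies $C^2\succeq dC$, so

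$$\begin{aligned}2g\ge d\operatorname{tr}(MC)&=d\big(k-\operatorname{tr}(S^{-1}R)\big)\\&\ge d\big(k-\operatorname{tr}((R+dAA^\top)^{-1}R)\big)=d^2\operatorname{tr}\big(K(I+dK)^{-1}\big).\end{aligned}$$

Since $\partial_\beta d=-d^2$, the last expression equals $-\partial_\beta\log\det(I+dK)$. Integration gives $\Gamma\ge\Gamma_0$. Exactness, the acceptance probability, and (9) now follow from (8).

For (10), take $a$ to be a minimizer of $E$ to see that $\widehat Z_y\le1$. The density of $Y$ is $Z_y/\det(2\pi R)^{1/2}$, and its covariance is at most $R+\sigma^2AA^\top$. The Gaussian maximum-entropy bound gives

$$\mathbb E\log(1/Z_Y)\le\tfrac k2+\tfrac12\log\det(I+\sigma^2K)\le\tfrac k2+\Gamma_0+\tfrac k2\log(\sigma^2/\delta).$$

The last step uses $\operatorname{rank}K\le k$ and $\sigma^2\ge\delta$. ∎

## C Posterior Accuracy

We first check the block example. Tilting preserves independence between blocks, so cumulants involving different blocks vanish. Centered coordinates are bounded by $2$ and have variance at most $1$. Cumulants of orders $2,3,4$ are therefore bounded by $1,2,7$. The row sums are at most $s,2s^2,7s^3$, which gives (11).

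For the proof of Theorem 3, rescale so that $\delta=1$. This preserves $\chi$ and the leverage scores, and gives $d=(1+\beta)^{-1}$.

### C.1 The residual after volume correction

Let $T=\nabla^3\Lambda_\beta(\theta)$ and $Q=\nabla^4\Lambda_\beta(\theta)$. Write $T_l=\partial_{\theta_l}C$, and define

$$T[X]_l=\operatorname{tr}(T_lX),\qquad Q[X,X']=\sum_{i,j,l,p}Q_{ijlp}X_{ij}X'_{lp},$$

$$N=I-BB^\top=MC+CM-MC^2M,\qquad G_{lp}=\operatorname{tr}(MT_lMT_p).$$

The matrix $G$ is positive semidefinite, being the Gram matrix of the matrices $M^{1/2}T_lM^{1/2}$.

**Lemma C.1** (Corrected residual). *We have $\nabla_vU=\frac12B^\top T[M]$ and*

$$\mathcal R\widetilde\Lambda=\tfrac12\|\nabla_vU\|^2-\tfrac14T[M]^\top MT[N]+\tfrac14Q[M,N]+\tfrac14\operatorname{tr}(BB^\top G). \tag{C.1}$$

*Proof.* Let $\mathcal G=\partial_\beta+\widehat m\cdot\nabla_v+\frac12\Delta_v$. Differentiating $\widehat C=(C^{-1}+K)^{-1}$ gives $\partial_{\theta_l}\widehat C=B^\top T_lB$, so $\nabla_\theta g=\frac12T[N]$.

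Take the $v$-gradient of $\mathcal R\widehat\Lambda=-g$, and use (4) and (A.3). This gives

$$\mathcal G\widehat m=-\tfrac12B^\top T[N],\qquad \mathcal G\theta=\widehat m-K\mathcal G\widehat m=\widehat m+\tfrac12MT[N]. \tag{C.2}$$

Write $U_\beta(v)=\overline U_\beta(\theta)$. Since $\partial_{\theta_p}M=-MT_pM$,

$$\nabla_\theta\overline U=\tfrac12T[M],\qquad \operatorname{tr}(X\nabla_\theta^2\overline U)=\tfrac12Q[M,X]-\tfrac12\operatorname{tr}(XG).$$

The first identity gives the formula for $\nabla_vU$.

Differentiating $\mathcal R\Lambda=0$ twice, and evaluating at $\theta$, gives

$$\partial_\beta C+\sum_l\widehat m_lT_l=-C^2-\tfrac12\Delta_\theta C .$$

Taking the trace against $M/2$ yields

$$\partial_\beta\overline U+\widehat m\cdot\nabla_\theta\overline U=-g-\tfrac14Q[M,I].$$

By the chain rule and (C.2),

$$\begin{aligned}\mathcal GU&=\partial_\beta\overline U+\mathcal G\theta\cdot\nabla_\theta\overline U+\tfrac12\operatorname{tr}(BB^\top\nabla_\theta^2\overline U)\\&=-g+\tfrac14T[M]^\top MT[N]-\tfrac14Q[M,N]-\tfrac14\operatorname{tr}(BB^\top G).\end{aligned}$$

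Finally, $\mathcal R(\widehat\Lambda-U)=-g-\mathcal GU+\frac12\|\nabla_vU\|^2$. The two copies of $g$ cancel, leaving (C.1). ∎

### C.2 Bounds by leverage scores

Let $H$ be a symmetric tensor of order $r$ whose absolute row sums, as in (11), are at most $h$. Hölder's inequality with weights $|H_{i_1\cdots i_r}|$ gives

$$\sum|H_{i_1\cdots i_r}|\,|f^1_{i_1}\cdots f^r_{i_r}|\le h\prod_j\|f^j\|_{p_j}\qquad\text{whenever }\sum_jp_j^{-1}=1. \tag{C.3}$$

By (A.1) and (11), the row sums of $C$, $T$, and $Q$ are at most $2\chi d$, $\chi^{3/2}d^3$, and $\chi^2d^4$. In particular, $dI\preceq C\preceq2\chi dI$.

**The matrices $M$ and $B$.** Put $a_i=\sqrt{\ell_i}$, so that $\|a\|_4^4=\mathcal L$. Since $S\succeq d(R+AA^\top)$, we have $0\preceq M\preceq d^{-1}K(I+K)^{-1}$. Therefore

$$\|M\|\le1/d,\qquad |M_{ij}|\le a_ia_j/d .$$

The inequality $MCM\preceq M$ gives $B^\top CB\preceq C$, and hence $\|B\|^2\le2\chi$.

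**The matrix $N$.** Put $\bar a_j=d^{-1}\sum_la_l|C_{lj}|$. Then $|(MC)_{ij}|\le a_i\bar a_j$. Equation (C.3) with exponents $(4,4/3)$ gives $\|\bar a\|_4\le2\chi\|a\|_4$.

Also $0\preceq MC^2M\preceq2\chi dM$, so the entries of $MC^2M$ are bounded by $2\chi a_ia_j$. With $b=\bar a+\chi a$, we obtain

$$|N_{ij}|\le a_ib_j+b_ia_j,\qquad \|b\|_4\le3\chi\|a\|_4 .$$

**The contractions.** Put $t_l=d^{-1}\sum_{i,j}|T_{lij}|a_ia_j$. The entrywise bound on $M$ gives $|T[M]_l|\le t_l$ and $G_{ll}\le t_l^2$. Applying (C.3) with exponents $(2,4,4)$ and $(4,4,4,4)$ yields

$$\begin{aligned}\|T[M]\|\le\|t\|&\le\chi^{3/2}d^2\sqrt{\mathcal L},&\operatorname{tr}G&\le\chi^3d^4\mathcal L,\\ \|T[N]\|&\le6\chi^{5/2}d^3\sqrt{\mathcal L},&|Q[M,N]|&\le6\chi^3d^3\mathcal L.\end{aligned} \tag{C.4}$$

Substitution in Lemma C.1 gives, uniformly in $v$,

$$\|\nabla U\|^2\le\tfrac12d^4\varepsilon,\qquad |\mathcal R\widetilde\Lambda|\le\big(\tfrac94d^4+\tfrac32d^3\big)\varepsilon .$$

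Since $\int_0^\infty d^4\,\mathrm d\beta=\frac13$ and $\int_0^\infty d^3\,\mathrm d\beta=\frac12$, every path satisfies

$$\int_0^\infty\|\nabla U\|^2\,\mathrm d\beta\le\frac\varepsilon6,\qquad \int_0^\infty|\mathcal R\widetilde\Lambda|\,\mathrm d\beta\le\frac{3\varepsilon}2. \tag{C.5}$$

### C.3 Proof of Theorem 3

The corrected drift is smooth and has linear growth. Let $\widetilde{\mathbb P}$ be its path law. By (B.1),

$$\frac{\mathrm d\mathbb P^y}{\mathrm d\widetilde{\mathbb P}}\Big|_{\mathcal F_\beta}=c_y\exp\Big((\Lambda^y_\beta-\widetilde\Lambda_\beta)(V_\beta)+\int_0^\beta\mathcal R\widetilde\Lambda\,\mathrm db\Big),\qquad c_y=\frac{\widehat Z_ye^{-U_0(0)}}{Z_y}.$$

Equations (A.4) and (C.5) show that this martingale is bounded, and that the first term in the exponent tends to zero. Thus

$$\frac{\mathrm d\mathbb P^y}{\mathrm d\widetilde{\mathbb P}}=c_y\exp\int_0^\infty\mathcal R\widetilde\Lambda\,\mathrm d\beta .$$

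This density has mean one, so (C.5) gives $|\log c_y|\le3\varepsilon/2$. That proves (c). The density then lies in $[e^{-3\varepsilon},e^{3\varepsilon}]$. Passing to outputs proves the inequalities in (b), and the same formula proves the acceptance rule.

The drifts of $\widehat{\mathbb P}$ and $\widetilde{\mathbb P}$ differ by $\nabla U$. By Girsanov's theorem and (C.5), each law has a density with respect to the other whose second moment is at most $e^{\varepsilon/6}$. Therefore

$$\widehat{\mathbb E}\Big(\frac{\mathrm d\mathbb P^y}{\mathrm d\widehat{\mathbb P}}\Big)^2\le e^{6\varepsilon+\varepsilon/6},\qquad \mathbb E^y\Big(\frac{\mathrm d\widehat{\mathbb P}}{\mathrm d\mathbb P^y}\Big)^2\le e^{3\varepsilon+\varepsilon/6}.$$

Relative entropy is at most the logarithm of this second moment. Both path divergences are thus at most $7\varepsilon$, and data processing proves (a). ∎

## D Finite Computation

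**Proof of Corollary 1.** Take $\delta=1$, and write $d_j=(1+h)^{-j}$ and $\Delta_j=\beta_{j+1}-\beta_j=h/d_j$. Under $\widehat{\mathbb P}$,

$$\mathrm d\widehat m=\widehat C\,\mathrm dW+\mathcal G\widehat m\,\mathrm d\beta .$$

We have $\|\widehat C\|_F^2\le4\chi^2nd^2$. Equations (C.2) and (C.4) give $\|\mathcal G\widehat m\|^2\le18\chi^2d^6\varepsilon$. For $\beta\in[\beta_j,\beta_{j+1}]$, it follows that

$$\widehat{\mathbb E}\|\widehat m_\beta(V_\beta)-\widehat m_{\beta_j}(V_{\beta_j})\|^2\le8\chi^2nd_j^2\Delta_j+36\chi^2d_j^6\Delta_j^2\varepsilon .$$

Let $\mathbb P^h$ be the law of the continuously interpolated scheme. On $[0,\beta_J]$, Girsanov's theorem gives

$$\begin{aligned}\mathrm{KL}(\widehat{\mathbb P}\|\mathbb P^h)&\le\sum_{j<J}\big(8\chi^2nh^2+36\chi^2h^3d_j^3\varepsilon+\eta^2h\big)\\&\le Jh(8\chi^2nh+\eta^2)+\varepsilon .\end{aligned}$$

Here we used $\sum_jd_j^3\le2/h$ and $h\le1/(9\chi)$.

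Under $\mathbb P^y$, the variable $V_{\beta_J}/\beta_J$ has law $\pi^y*\mathcal N(0,I/\beta_J)$. Apply Pinsker's inequality to the last bound and to the path bound of Appendix C.3. The triangle inequality and $\sqrt{7/2}+\sqrt{1/2}<3$ complete the proof. ∎

**Solving the conditioning equation.** Equation (4) holds with $\theta=v+A^\top\lambda$, where $\lambda$ minimizes

$$\Lambda_\beta(v+A^\top\lambda)+\tfrac12\lambda^\top R\lambda-\lambda\cdot y .$$

The Hessian lies between $S_0=R+dAA^\top$ and $2\chi S_0$. The iteration

$$\lambda\leftarrow\lambda-\frac1{2\chi}S_0^{-1}\big(A\nabla\Lambda_\beta(v+A^\top\lambda)+R\lambda-y\big)$$

therefore contracts by $1-1/(2\chi)$ in the $S_0$-norm. Each iteration uses one denoiser evaluation and one solve with $S_0$. An error $\zeta$ in that norm changes $\widehat m$ by at most $2\chi\sqrt d\,\zeta$.

## E Proofs for the Controlled Problems

**Proof of Proposition 1.** Let $w=p_0(\{1\})$. The tangent at $a=1-R\lambda$ gives $e^{-E_a(z)}=e^{\lambda(z-1)+R\lambda^2/2}$. With $\lambda=4\log(1/R)$,

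$$\widehat Z_y\le w(1+R)e^{8R\log^2R}.$$

By (9), $\widehat\pi^y(\{1\})\ge w/\widehat Z_y\ge1-R-8R\log^2R$.

For the other two rules, $m_v$ has log-odds $3\log R+v-\beta/2$, and $C_v=m_v(1-m_v)$. Both drifts lie in $[0,2m_v/R]$.

Until the odds reach $R/8$, the drift is at most $1/4$, so the log-odds are at most $3\log R+W_\beta-\beta/4$. Since $\mathbb P(\sup_\beta(W_\beta-\beta/4)\ge x)=e^{-x/2}$, that level is reached with probability at most $\sqrt8R<3R$. If it is never reached, the log-odds tend to $-\infty$. The drift then tends to zero, and $V_\beta/\beta\to0$. ∎

**Proof of Proposition 2.** Both laws are products, and $\mathcal L\le n\gamma^2$. It suffices to prove a lower bound $c\gamma^2$ when $n=1$. Let $\kappa\ne0$ be the third moment of $p_0$, which equals that of $\nu_1$.

Under $\mathbb P^0$, the martingale $X_\beta=\nabla\Lambda_\beta(V_\beta)$ starts at zero and converges to $Z$. Its quadratic variation $\langle X\rangle_\infty=\int_0^\infty\Lambda_\beta''(V_\beta)^2\,\mathrm d\beta$ is bounded by (A.2). Itô's formula and the martingale property give

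$$\kappa=3\,\mathbb E^0\int_0^\infty X_\beta\,\mathrm d\langle X\rangle_\beta=3\,\mathbb E^0\big[Z\langle X\rangle_\infty\big].$$

Here $g=\gamma C^2/(2(1+\gamma C))$, and $\theta\to v$ as $\gamma\to0$. Thus $\Gamma/\gamma$ is uniformly bounded and converges to $\frac12\langle X\rangle_\infty$ on every path.

By (B.3), $\mathrm d\widehat{\mathbb P}\propto e^\Gamma\,\mathrm d\mathbb P^y$. Also $\mathrm d\mathbb P^y\propto e^{-\gamma Z^2/2}\,\mathrm d\mathbb P^0$. Dominated convergence now gives

$$\int z\,\mathrm d\widehat\pi^y-\int z\,\mathrm d\pi^y=\frac{\operatorname{Cov}_{\mathbb P^y}(Z,e^\Gamma)}{\mathbb E^ye^\Gamma}=\frac{\kappa\gamma}6+o(\gamma).$$

The log-moment generating function of $\pi^y$ is $\Lambda_\gamma-\Lambda_\gamma(0)$. By (A.2), its second derivative is at most $1+\varrho^2$. The variational formula for relative entropy therefore bounds $\mathrm{KL}(\widehat\pi^y\|\pi^y)$ below by the squared difference of means divided by $2(1+\varrho^2)$. ∎

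## F Related Work

**Guidance and weighted samplers.** Correcting guidance by path weights is established (Wu et al., 2023; Skreta et al., 2025), and (B.1) is the standard calculation behind it. Our contribution concerns the weights produced by (4): they are bounded in general and nearly constant under (11). The question of a compatible input law comes from PTM. Mammadov et al.\ (2026) obtain the missing anisotropic denoiser by further training.

**Provable posterior sampling.** Bruna & Han (2024) reduce the problem to a tilted posterior, which must then be sampled separately. Xun et al.\ (2025) use annealed Langevin dynamics for globally or locally log-concave priors. Jiao et al.\ (2026) prove asymptotic correctness of a DDIM-based construction as its schedule is refined. For product priors with weak interactions, classical spectral-gap criteria also justify Markov chains (Ledoux, 2001). Theorem 3 concerns a single run with no mixing phase, and gives explicit bounds that are uniform in the observation and its noise level.

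**Exponential tilting and saddlepoints.** Equation (4) is a plug-and-play fixed point (Venkatakrishnan et al., 2013). At $\beta=0$, it defines the maximum-entropy-on-the-mean estimate (Le Besnerais et al., 1999). Adapting a tilt along a run, and controlling its weights through a differential inequality, are ideas from rare-event simulation (Dupuis & Wang, 2007). Broniatowski & Caron (2014) use adaptive tilts to approximate conditioned random walks.

Equation (12) is the classical saddlepoint correction (Daniels, 1954). Katsevich (2025) establishes the corresponding squared-dimension error for densities of sums of independent vectors. Theorem 3 treats dependent priors and controls the entire $n$-dimensional output law of a denoiser-based sampler.
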